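# A Treewidth Threshold for $k$-Median Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal size of an $\epsilon$-coreset for $k$-Median in graphs of treewidth $t$ is known to lie between $\Omega(kt/\epsilon)$ and $\tilde O(kt/\epsilon^2)$. We show that each bound has the right exponent on one side of a threshold at $t=\Theta(\lambda)$, where $\lambda=\log(1/\epsilon)$. For fixed $k$ and $\epsilon\to0$, size $kt\,\epsilon^{-1-o(1)}$ suffices exactly when $t=o(\lambda)$, and size $kt\,\epsilon^{-2+o(1)}$ is necessary exactly when $t=\omega(\lambda)$.

For every $k$, small $\epsilon$ and $t\le\lambda$, the optimal size is
$$\frac k\epsilon\cdot\min\{t,\lambda/t\}^{t},$$
up to factors $2^{O(t)}$ and $\operatorname{polylog}(k/\epsilon)$. When $t=c\lambda$ for a constant $c>0$, the exponent of $1/\epsilon$ lies strictly between $1$ and $2$. Our bounds on how fast it approaches $2$ as $c$ grows do not match. We show that proving our lower bound tight would give a linear lower bound for Arthur–Merlin communication.

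## 1 Introduction

**Coresets for $k$-Median.** Let $G=(V,E)$ be a connected graph with positive edge lengths and shortest-path metric $\operatorname{dist}$. For a data set $X\subseteq V$ and a set $C\subseteq V$ of $k$ centers, let
$$\operatorname{cost}(X,C)=\sum_{x\in X}\operatorname{dist}(x,C).$$
If $X$ is weighted, each term is multiplied by the weight of $x$. An *$\epsilon$-coreset* is a weighted set $D\subseteq V$ with $\operatorname{cost}(D,C)\in(1\pm\epsilon)\operatorname{cost}(X,C)$ for every such $C$. Let $N(k,t,\epsilon)$ be the least $N$ such that every data set in every graph of treewidth at most $t$ has an $\epsilon$-coreset with at most $N$ points.

**Clustering in Graphs of Small Treewidth.** Baker, Braverman, Huang, Jiang, Krauthgamer and Wu [2] proved that
$$\Omega(kt/\epsilon)\le N(k,t,\epsilon)\le\tilde O(k^3t/\epsilon^2).$$
Cohen-Addad, Saulpic and Schwiegelshohn [10] improved the upper bound to $\tilde O(kt/\epsilon^2)$; see also [8].

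These upper bounds use random sampling, for which the factor $\epsilon^{-2}$ is natural. What remains is to decide when the structure of the graph lets us do better than sampling. The answer depends on how $t$ compares with $\log(1/\epsilon)$.

### 1.1 Our Results

Throughout, $k,t\ge1$ are integers, $\epsilon$ is below a sufficiently small absolute constant, and $\lambda=\log(1/\epsilon)$. Logarithms have base $2$. All implied constants are absolute, and $\tilde O$ hides a factor $(\log(kt/\epsilon))^{O(1)}$.

**Theorem 1.1 (Below the Threshold).** If $t\le\lambda$ and $\mu=\min\{t,\lambda/t\}$, then
$$\frac k\epsilon\,\mu^t\,2^{-O(t)}\ \le\ N(k,t,\epsilon)\ \le\ \tilde O\Big(\frac k\epsilon\,\mu^t\,2^{O(t)}\Big).$$

So for $t\le\sqrt\lambda$, the dependence on treewidth is roughly $t^t$ rather than linear.

**Theorem 1.2 (At and Above the Threshold).** If $t=c\lambda$, where $c\ge1$ need not be constant, then
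$$\Omega\big(kt\,\epsilon^{-2+O(1/\log 2c)}\big)\ \le\ N(k,t,\epsilon)\ \le\ \tilde O\big(kt\,\epsilon^{-2+\Omega(1/(c\log^2 2c))}\big).$$

Our constructions use only data points, with positive weights. For $t\ge3$, both lower bounds allow arbitrary vertices and arbitrary real weights. They then also bound the number of bits in any deterministic encoding of $X$ from which all costs can be recovered within $1\pm\epsilon$, given $G$. Our results concern size only, and we do not claim the near-linear running time of [2].

**Corollary 1.3 (Threshold).** Fix $k$, let $\epsilon\to0$, and let $t$ depend on $\epsilon$.

1. $N(k,t,\epsilon)\le kt\,\epsilon^{-1-o(1)}$ if and only if $t=o(\lambda)$.
2. $N(k,t,\epsilon)\ge kt\,\epsilon^{-2+o(1)}$ if and only if $t=\omega(\lambda)$.
3. For every constant $c>0$, the exponent
$$\alpha(c)=\limsup_{\epsilon\to0}\frac{\log N(k,\lfloor c\lambda\rfloor,\epsilon)}{\lambda}$$
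satisfies $1<\alpha(c)<2$. As $c\to0$, we have $\alpha(c)=1+c\log(1/c)+O(c)$.

*Proof.* Theorem 1.1 gives the expansion, so $\alpha(c)>1$ for small $c$. Theorem 1.2 gives $\alpha(c)<2$ for $c\ge1$. Since $N$ is nondecreasing in $t$, item 3 follows, and the same bounds hold for the lower limit.

The "if" directions are immediate from the two theorems. If $t=O(\lambda)$ along a subsequence, the exponent stays below $2$ by item 3. If $t=\Omega(\lambda)$ along a subsequence, pass to a further subsequence where $t/\lambda$ is bounded or tends to infinity. The exponent stays above $1$ by item 3 in the first case and by Theorem 1.2 in the second. ∎

For large $c$, Theorem 1.2 places $2-\alpha(c)$ between $\Omega(1/(c\log^2c))$ and $O(1/\log c)$. We do not close this gap. The following theorem identifies an obstacle to improving the construction.

**Theorem 1.4 (A Barrier; see Section 4.3).** If $2-\alpha(c)\ge c^{-o(1)}$ as $c\to\infty$, then the inner product function on $b$ bits has Arthur–Merlin communication complexity $\omega(\log b)$. If $2-\alpha(c)=\Omega(1/\log c)$, this complexity is $\Omega(b)$.

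To our knowledge, no superlogarithmic Arthur–Merlin lower bound is known for an explicit function [11].

### 1.2 Technical Contributions

Baker et al. [2] observe that distances across a separator are minima of a few affine functions, and they count the orderings that these functions induce. We instead study the factorization norm $\gamma_2$ of the *min-plus matrices*, whose entries are
$$\phi(x,y)=\min\Big\{1,\ \min_{i\in[d]}(x_i+y_i)\Big\},\qquad x,y\in[0,1]^d.$$

For the upper bounds, we reduce coreset construction to bounding this norm. The reduction is nearly linear in $k$ and handles arbitrarily many distance scales. A piece of a tree decomposition can have $2t+2$ boundary vertices, which would give $\mu^{2t}$ in Theorem 1.1. We obtain $\mu^t$ by using the connectivity of Voronoi cells: only $t+1$ boundary vertices matter at any one bag.

We then prove three bounds on the norm. They come from range trees, from revealing coordinates one bit at a time, and from unbalanced $k$-d trees. The third bound saves a power of $1/\epsilon$ over sampling even when $t$ is a large constant multiple of $\lambda$.

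For the lower bounds, we reverse the reduction. Restricted invertibility turns a min-plus matrix of large trace norm into a set of data points that cannot be sparsified, however the remaining points are reweighted. Above the threshold, a multilinear construction supplies the additional factor $t$.

### 1.3 Related Work

Coresets for excluded-minor graphs were introduced in [5], and [8] gives size $\tilde O(k/\epsilon^2)$ for a fixed excluded minor. The lower bound $\Omega(k\epsilon^{-2}\log n)$ for general $n$-point metrics is from [9]. On the line, the optimal size is $\tilde\Theta(k/\epsilon)$ for $k\ge2$ [12, 13].

Repeated halving by low-discrepancy colorings is a classical technique. Related applications to coresets include [14, 17] and, for the geometric median, [1, 13].

Several ingredients come from range searching and discrepancy theory:

- Larsen [15] connected range-searching data structures to discrepancy.
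- Matoušek, Nikolov and Talwar [16] used $\gamma_2$ and tensor powers of the triangular matrix to study the discrepancy of boxes.
- Chazelle and Lvov [7] showed that boxes have polynomial discrepancy in logarithmic dimension.
- Lemma 3.5 is the standard range-tree recursion, and Lemma 3.6 adapts Chan's lopsided $k$-d trees [6].

Pieces with two boundary bags, and lower-bound graphs made of many gadgets joined at one vertex, already appear in [2].

## 2 Preliminaries

**Definition 2.1 (Treewidth).** A tree decomposition of $G$ is a tree $\mathcal T$ whose nodes carry subsets of $V$, called bags. Every edge of $G$ lies in some bag, and the nodes whose bags contain a given vertex form a nonempty subtree. The graph has treewidth at most $t$ if it has such a decomposition with bags of size at most $t+1$.

We may assume that $\mathcal T$ has maximum degree $3$, and that each vertex $v$ has its own leaf with bag $\{v\}$, called its *home*. We use two standard facts. The nodes whose bags meet a connected vertex set form a subtree. The intersection of two adjacent bags separates the vertices on the two sides of that tree edge.

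**Factorization Norm.** For a finite matrix $M$, $\gamma_2(M)$ is the least $g$ such that $M(x,y)=\langle\xi_x,\zeta_y\rangle$ for vectors with $\|\xi_x\|\le1$ and $\|\zeta_y\|\le g$. We call the indices $x$ *points* and the indices $y$ *queries*. The following properties are standard; see [16].

- **(F1)** $\gamma_2$ is a norm. It is unchanged by repeating points or queries, and it is submultiplicative under entrywise products.
- **(F2)** If the points are split into $r$ groups whose submatrices have norm at most $g$, then $\gamma_2(M)\le\sqrt r\,g$.
- **(F3)** Suppose each point belongs to at most $a$ members of a family of sets, and each $M(\cdot,y)$ is a sum of at most $b$ of their indicators. Then $\gamma_2(M)\le\sqrt{ab}$.

**Lemma 2.2 ([4], building on [3]).** For any vectors $\xi_1,\dots,\xi_n$ of norm at most $1$, there are random signs $\chi_i$ such that, for every unit vector $\zeta$ and every $z>0$,
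$$\Pr\Big[\Big|\sum_i\chi_i\langle\xi_i,\zeta\rangle\Big|>z\Big]\le2e^{-\Omega(z^2)}.$$

**Definition 2.3.** Let $g(m,d)$ be the supremum of $\gamma_2$ over all finite matrices $(\phi(x,y))$ with at most $m$ points and with $x,y\in[0,1]^d$. Let $m(\epsilon,d)$ be the least $m$ with $g(m,d)\le\epsilon m$.

We have $1\le g(m,d)\le\sqrt m$. Padding with coordinates equal to $1$ shows that $g$ is nondecreasing in $d$.

## 3 Coresets for $k$-Median via Min-Plus Matrices

The reduction has two versions, which trade dimension against overhead. Let $(d,\kappa)$ be either $(2t+2,\,1)$ or $(t+1,\,4^{t+1})$.

**Theorem 3.1 (Reduction).** For either choice,
$$N(k,t,\epsilon)\le\tilde O\big(k\,\kappa^2\,t^{O(1)}\,m(\epsilon,d)\big).$$

The construction repeatedly applies the following lemma, proved in Section 3.1.

**Lemma 3.2 (Halving).** Let $X$ be a positively weighted set of $n>km$ vertices in a graph of treewidth at most $t$. Then $X$ has a positively weighted subset with at most $5n/8$ points that is an $\eta$-coreset for
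$$\eta=\kappa\,(2t\log n)^{O(1)}\,\frac{g(m,d)}m.$$

The next theorem is proved in Section 3.3.

**Theorem 3.3 (Min-Plus Matrices).** For all $m,d\ge1$:

1. If $m\le2^L$ for an integer $L\ge d$, then $g(m,d)\le(eL/d)^d$.
2. $g(m,d)\le d^d\,2^{O(d)}$.
3. If $m\le2^d$ and $q\ge48$ is an integer, then
$$g(m,d)\le\Lambda+\sqrt{2m}\,e^{-d/q^2},\qquad\text{where }\Lambda=(qd)^{O(1)}q^{O(d/q)}.$$

**Putting It Together.**

*Proof of Theorem 3.1.* Start with the $(\epsilon/3)$-coreset of [2]. It consists of $n_0=(kt/\epsilon)^{O(1)}$ data points. Set $m=P^2m(\epsilon,d)$, where $P=\kappa(2t\log n_0)^{O(1)}$ is a sufficiently large integer. By (F2), $g(m,d)/m\le\epsilon/P$.

Apply Lemma 3.2 until at most $km$ points remain. There are $O(\log n_0)$ steps, and by the choice of $P$ their errors sum to at most $\epsilon/3$. The result is an $\epsilon$-coreset. ∎

*Upper bound in Theorem 1.1.* Take $d=t+1\le2\lambda$, so that $\kappa^2t^{O(1)}=2^{O(t)}$. Theorem 3.3(2) gives $m(\epsilon,d)\le t^t2^{O(t)}/\epsilon$.

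Next, let $L=\lceil\lambda+d\log(K\lambda/d)\rceil$ for a large constant $K$. Then $d\le L\le4\lambda\log K$, and Theorem 3.3(1) gives
$$g(2^L,d)\le(K\lambda/d)^d\le\epsilon2^L.$$
Hence $m(\epsilon,d)\le2^L\le\lambda(\lambda/t)^t2^{O(t)}/\epsilon$. Use the smaller of the two bounds in Theorem 3.1. ∎

*Upper bound in Theorem 1.2.* If $t>\lambda^2$, the claimed bound is within a constant factor of the bound $\tilde O(kt/\epsilon^2)$ of [10]. So assume $\lambda\le t\le\lambda^2$. Then $t^{O(1)}$ is absorbed by $\tilde O$.

Apply Theorem 3.3(3) with $d=8t$ and $q=\lceil Kc\log2c\rceil$. For a large constant $K$, we have $\Lambda\le t^{O(1)}\epsilon^{-1/4}$. The number
$$m=\big\lceil2\Lambda/\epsilon+8\epsilon^{-2}e^{-2d/q^2}\big\rceil$$
is at most $2^d$ and satisfies $g(m,d)\le\epsilon m$. Therefore $m(\epsilon,2t+2)\le m$. Since $d/q^2=\Omega(\lambda/(c\log^22c))$, the bound follows from Theorem 3.1 with $\kappa=1$. ∎

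### 3.1 Halving the Data Set

Let $w$ be the weights on $X$, let $A$ be an optimal center set, and put $u=\operatorname{cost}(X,A)/n$. This is positive because $n>k$. Let $a(v)$ be the center of $A$ nearest to $v$, with ties broken by a fixed order. Let $W_a$ be the total weight of the points $x$ with $a(x)=a$.

Call $x\in X$ *light* if
$$w(x)\operatorname{dist}(x,A)\le8u\qquad\text{and}\qquad w(x)\le\frac{8k}nW_{a(x)}.$$
By Markov's inequality, each condition fails for at most $n/8$ points. So the set $X_0$ of light points has size at least $3n/4$.

For $x\in X_0$, define
$$f_x(C)=\frac{w(x)}{16u}\Big(\operatorname{dist}(x,C)+\operatorname{dist}(x,A)-\operatorname{dist}(a(x),C)\Big).$$
By the triangle inequality, $f_x(C)\in[0,1]$.

A *block* $B$ is a set of at most $m$ light points, together with a vector $x^B\in[0,1]^d$ and a multiplier $\theta_x^B\in[1,2]$ for each $x\in B$.

**Lemma 3.4 (Structural Lemma).** There is a family of blocks with the following properties.

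1. Each light point belongs to $O(\kappa\log^3n)$ blocks.
2. For every center set $C$, the set $X_0$ can be partitioned into $(n/m)(2t\log n)^{O(1)}$ blocks $B$ of the family, each with a vector $y^B\in[0,1]^d$, so that
$$\big|f_x(C)-\theta_x^B\,\phi(x^B,y^B)\big|\le2/n\qquad\text{for all }x\in B.$$

*Proof of Lemma 3.2.* For each block $B$, factor the matrix $\phi(x^B,y)$, with $y\in\{0,1/n,\dots,1\}^d$, as $\langle\xi_x^B,\zeta_y^B\rangle$, where $\|\xi_x^B\|\le1$ and $\|\zeta_y^B\|\le g(m,d)$. Use orthogonal spaces for different blocks.

To each light point $x$, assign the concatenation of:

- the vectors $\theta_x^B\xi_x^B$ for all blocks $B\ni x$;
- the number $w(x)\operatorname{dist}(x,A)/(8u)$, in one shared coordinate;
- the number $nw(x)/(8kW_{a(x)})$, in a coordinate indexed by $a(x)$.

This vector has squared norm $O(\kappa\log^3n)$. Apply Lemma 2.2 and take a union bound over all blocks, all grid points $y$, and the $k+1$ extra coordinates. There are $n^{O(t)}$ events. We obtain signs $\chi_x$ on $X_0$ such that, with $R=\kappa(2t\log n)^{O(1)}$,
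$$\Big|\sum_{x\in B}\chi_x\theta_x^B\phi(x^B,y)\Big|\le R\,g(m,d)\quad\text{for all }B\text{ and }y,\tag{1}$$
$$\Big|\sum_x\chi_xw(x)\operatorname{dist}(x,A)\Big|\le Ru,\qquad\Big|\sum_{x:\,a(x)=a}\chi_xw(x)\Big|\le R\,\frac knW_a\quad\text{for all }a.\tag{2}$$
Inequality (1) holds for all $y\in[0,1]^d$, because rounding $y$ to the grid changes the sum by at most $2$.

Fix $C$. By the definition of $f_x$,
$$\sum_x\chi_xw(x)\operatorname{dist}(x,C)=16u\sum_x\chi_xf_x(C)-\sum_x\chi_xw(x)\operatorname{dist}(x,A)+\sum_{a\in A}\operatorname{dist}(a,C)\sum_{x:\,a(x)=a}\chi_xw(x).$$
By Lemma 3.4 and (1), the first term has absolute value at most
$$\kappa(2t\log n)^{O(1)}\,\frac{g(m,d)}m\operatorname{cost}(X,A).$$
For the other two terms, use (2), the inequality $k/n<1/m$, and
$$\sum_aW_a\operatorname{dist}(a,C)\le\operatorname{cost}(X,A)+\operatorname{cost}(X,C)\le2\operatorname{cost}(X,C).$$
The whole sum thus has absolute value at most $\eta\operatorname{cost}(X,C)$.

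Now delete the larger sign class of $X_0$ and double the weights in the other class. This changes the cost by the sum above or its negative, and removes at least $3n/8$ points. ∎

### 3.2 Proof of the Structural Lemma

**A Hierarchy of Pieces.** A *piece* is a subtree $S$ of $\mathcal T$ with at most two outgoing edges. Its *points* are the light points with homes in $S$. If $S\ne\mathcal T$, its *spine* is the path in $S$ joining the nodes incident to outgoing edges. The spine may be a single node. The *boundary* $\partial S$ is the union of the bags at the ends of the spine, so $|\partial S|\le2t+2$.

Starting from $\mathcal T$, split every piece $S$ with at least two points as follows. Take a centroid, that is, a node whose removal leaves at most half of the points in each component. If $S$ has at most one outgoing edge, remove the centroid. Otherwise remove the spine node nearest to it. The children of $S$ are the resulting components, together with the removed node if it is a leaf of $\mathcal T$.

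Each child is a piece. In the first case, every child has at most half of the points. In the second case, a child with more than half of the points has only one outgoing edge. The hierarchy therefore has depth $O(\log n)$, and each piece has at most three children.

Fix $C$. Call a piece *clean* if it has at most $m$ points and contains no home of a vertex of $A\cup C$. Consider the maximal pieces that are clean or have at most one point. Their point sets partition $X_0$. Each level has at most $n/m+2k$ pieces that are not clean, so this partition has $O((n/m)\log n)$ parts.

We include a singleton block for every light point, with vector $0$ and multiplier $1$. It represents any value in $[0,1]$. It remains to treat a clean piece $S$. Write $\partial S=\{s_1,s_2,\dots\}$.

**Min-Plus Form.** Every path from a point of $S$ to $A\cup C$ meets $\partial S$. If a shortest path from $x$ to $a(x)$ contains $s_i$, then $a(s_i)=a(x)$. So the points of $S$ have at most $2t+2$ different values of $a(x)$, and we treat each value $a$ separately. Put
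$$p_i(x)=\operatorname{dist}(x,s_i)+\operatorname{dist}(x,a)-\operatorname{dist}(a,s_i),$$
$$y_i=\operatorname{dist}(a,s_i)+\operatorname{dist}(s_i,C)-\operatorname{dist}(a,C).$$
These numbers are nonnegative, and $p_i(x)$ does not depend on $C$. With $\omega_x=w(x)/(16u)$, we have
$$f_x(C)=\omega_x\min_{i\in I}\big(p_i(x)+y_i\big),\tag{3}$$
where $I$ is the set of all boundary indices. When $d=2t+2$, we keep this $I$.

**Reducing the Dimension to $t+1$.** Order the points of $S$ by the spine node nearest to their home. We claim that this order splits into $O(t)$ intervals, on each of which (3) holds for one set $I$ of size at most $t+1$.

Let $G_S$ consist of the vertices and edges contained in bags of $S$. Assign each vertex $v$ of $G_S$ to the least index $i$ minimizing
$$\operatorname{dist}_{G_S}(v,s_i)+\operatorname{dist}(s_i,C).$$
The minimum equals $\operatorname{dist}(v,C)$, because a shortest path to $C$ stays in $G_S$ until it first meets $\partial S$. Let $V_i$ be the set of vertices assigned to $i$.

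If $v\in V_i$, then a shortest path in $G_S$ from $v$ to $s_i$ lies in $V_i$. So a nonempty $V_i$ is connected and contains $s_i$. The nodes of $S$ whose bags meet $V_i$ therefore form a subtree that contains an end of the spine. If a point $x$ lies in $V_i$, this subtree also contains the spine node nearest to the home of $x$.

For the points attached to a given spine node, we may thus take $I$ to be the set of indices $i$ such that $V_i$ meets its bag. There are at most $t+1$ of them, because the sets $V_i$ are disjoint. Each index occurs on an interval of the spine, so $I$ changes $O(t)$ times. This proves the claim.

**Handling the Weights.** Give $x$ the *class* $j(x)=\lfloor\log\omega_x\rfloor$. Call a class $j$ *critical* if $2^jy_i\in[1/n,1]$ for some $i\in I$. There are $O(t\log n)$ critical classes. For a nonnegative vector $z$, let $\overline z$ be its restriction to $I$ with all entries truncated at $1$.

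Since $f_x(C)\le1$, the points of any one class $j$ satisfy
$$f_x(C)=\frac{\omega_x}{2^{j}}\,\phi\Big(\overline{2^{j}p(x)},\,\overline{2^jy}\Big).\tag{4}$$
We use (4) for each critical class.

The other classes form $O(t)$ intervals. On each interval, every $i\in I$ satisfies either $2^jy_i<1/n$ throughout or $2^jy_i>1$ throughout. Set $y'_i=0$ in the first case and $y'_i=1$ in the second. On the entire interval,
$$\Big|f_x(C)-\phi\Big(\overline{\omega_xp(x)},\,y'\Big)\Big|\le2/n.\tag{5}$$

**The Blocks.** For each piece $S\ne\mathcal T$ with at most $m$ points, create blocks for every choice of:

- a center $a\in A$;
- a dyadic interval of ranks in the spine order;
- a dyadic interval of ranks in the order by weight;
- a permitted index set $I$, of which there are at most $\kappa$.

Each choice determines the set of points of $S$ that have $a(x)=a$ and lie in both intervals. On this set, create one block with vectors $\overline{2^{j(x)}p(x)}$ and multipliers $\omega_x/2^{j(x)}$, and another with vectors $\overline{\omega_xp(x)}$ and multipliers $1$. Pad the vectors to dimension $d$.

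This family does not depend on $C$, and each point belongs to $O(\kappa\log^3n)$ blocks. Every interval is a disjoint union of $O(\log n)$ dyadic intervals. By (4) and (5), each clean piece is therefore partitioned into $(2t\log n)^{O(1)}$ blocks with the required property. ∎

### 3.3 Complexity of Min-Plus Matrices

An *orthant matrix* has entries $\mathbf 1[x_i>y_i\text{ for all }i]$, with $x,y\in\mathbb R^d$. We have
$$\phi(x,y)=\int_0^1\mathbf 1[x_i>z-y_i\text{ for all }i]\,dz.$$
By (F1), any upper bound on $\gamma_2$ for orthant matrices with $m$ points also bounds $g(m,d)$.

Write $\binom L{\le d}=\sum_{i\le d}\binom Li$. This is at most $(eL/d)^d$ for $0<d\le L$.

**Lemma 3.5.** For any $2^L$ or fewer points in $\mathbb R^d$, there is a family of subsets such that each point belongs to at most $\binom L{\le d}$ members, and the points of each orthant form a disjoint union of at most $\binom L{\le d}$ members.

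*Proof.* If $L=0$ or $d=0$, use the point set itself. Otherwise split the points into a lower and an upper half by coordinate $d$. Recursively build families for both halves in dimension $d$, and for the upper half in the first $d-1$ coordinates.

If no lower point satisfies constraint $d$, query only the upper half. Otherwise all upper points satisfy it, so query the lower half in dimension $d$ and the upper half in dimension $d-1$. Both quantities in the statement obey the recurrence $b(L,d)\le b(L-1,d)+b(L-1,d-1)$. ∎

Together with (F3), this proves Theorem 3.3(1).

*Proof of Theorem 3.3(2).* Let $\phi_j(x,y)$ be the value of $\phi$ after all coordinates are rounded down to multiples of $2^{-j}$. Pass from $\phi_{j-1}$ to $\phi_j$ by updating the $2d$ coordinates one at a time. Each rises by $0$ or $2^{-j}$, and all current coordinates are multiples of $2^{-j}$.

Raising $x_i$ or $y_i$ increases $\phi$ by $2^{-j}$ exactly when, before the update,
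$$x_i+y_i<1\qquad\text{and}\qquad x_i+y_i<x_l+y_l\quad\text{for all }l\ne i.$$
Otherwise $\phi$ is unchanged. Each of these $d$ conditions compares a function of $x$ with a function of $y$, and the former takes at most $2^{j+2}$ values. By Lemma 3.5 in dimension one, the indicator of each condition has norm at most $j+3$.

Whether the coordinate rises depends on $x$ alone or on $y$ alone, so that indicator has norm at most $1$. By (F1),
$$\gamma_2(\phi_j-\phi_{j-1})\le2d\,2^{-j}(j+3)^d.$$
Also, $\phi_0$ is a product of $d$ comparisons of bits, so $\gamma_2(\phi_0)\le2^d$. Summing over $j$ gives $d^d2^{O(d)}$. ∎

The next lemma gives Theorem 3.3(3).

**Lemma 3.6.** Let $q\ge48$ be an integer. Every orthant matrix in dimension $d$ with $m\le2^d$ points has norm at most
$$(qd)^{O(1)}q^{O(d/q)}+\sqrt{2m}\,e^{-d/q^2}.$$

*Proof.* Put $p=q^{-2}$, $s=4qd$ and $h=48d/q\le d$. We may assume that $mp^h(1-2p)^s\ge1/p$. Otherwise the trivial bound $\sqrt m$ is absorbed by the first term.

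**The tree.** Build a binary tree of depth at most $s$, with all points at the root. Its levels cycle through the $d$ coordinates. A node with point set $Y$ sends the $\lceil p|Y|\rceil$ points that are smallest in the current coordinate to its *low* child, and the rest to its *high* child. A node reached by at least $h$ low moves is an *overflow* node and is not split.

By induction, every node that is split has at least $mp^h(1-2p)^s\ge1/p$ points. So a uniformly random point moves low with conditional probability in $[p,2p]$ at each step. Since $h=6\cdot2ps$, the Chernoff bound shows that it reaches an overflow node with probability at most $2^{-h}$. The number of non-overflow nodes is at most
$$(s+1)\binom s{\le h}\le(s+1)\,q^{O(d/q)}.$$

**Answering a query.** Descend from the root with a set $J$ of open coordinates, initially $[d]$. Stop at a leaf, or as soon as $|J|\le d/q$. At a node that splits on coordinate $i$, proceed as follows.

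- If $i\notin J$, continue in both children.
- If $i\in J$ and no point of the low child satisfies constraint $i$, discard the low child and continue in the high child.
- Otherwise all points of the high child satisfy constraint $i$. Continue in both children, and remove $i$ from $J$ in the high child.

At each non-overflow node where we stop with $|J|\le d/q$, report the points of the orthant using Lemma 3.5 on the coordinates in $J$. At all other stopping nodes, report them individually. This writes the orthant matrix as $M_1+M_2$.

**The matrix $M_1$.** Prepare the family of Lemma 3.5 for every non-overflow node and every $J$ with $|J|\le d/q$. Let $b=\binom d{\le d/q}\le(eq)^{d/q}$. Each point belongs to at most $(s+1)b^2$ prepared sets, and a query uses at most $b$ sets per node. By (F3), $\gamma_2(M_1)\le(qd)^{O(1)}q^{O(d/q)}$.

**The matrix $M_2$.** Suppose the query follows a point to depth $s$, without overflow and with more than $d/q$ coordinates still open. Each of these coordinates was examined $4q$ times, so the point passed more than $4d$ splits on open coordinates. At most $d$ of those steps closed a coordinate, and at most $h\le d$ were low moves. The point therefore survived at least $2d$ steps at which the low child was discarded.

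For a random point, this has probability at most $(1-p)^{2d}$. So each query reports at most
$$m\big(2^{-h}+e^{-2d/q^2}\big)\le2m\,e^{-2d/q^2}$$
points individually. Applying (F3) to singletons gives $\gamma_2(M_2)\le\sqrt{2m}\,e^{-d/q^2}$. ∎

## 4 Size Lower Bounds

**Definition 4.1 (Gadget).** A *gadget of strength $\Gamma$* consists of finite lists $Y$ of points and $Q$ of queries in $[0,1]^d$ with the following property. For every $v\in\mathbb R^Y$ with at least $|Y|/8$ entries equal to $\pm1$, and every affine function $\ell$, the function
$$E(y)=\sum_{x\in Y}v_x\phi(x,y)+\ell(y)$$
satisfies $\max_QE-\min_QE\ge\Gamma$.

The affine term will account for coreset points placed on a separator.

**Lemma 4.2 (From Gadgets to Graphs).** If a gadget in dimension $d$ has strength $\Gamma$ and $|Y|\le\Gamma/(200\epsilon)$, then
$$N(k,d+1,\epsilon)=\Omega(k\Gamma/\epsilon).$$
The same bound holds for coresets with arbitrary real weights, and for the number of bits in a deterministic encoding.

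*Proof.* Let $M=\lfloor k\Gamma/(13\epsilon|Y|)\rfloor\ge8k$. Create a root $o$ and $M$ copies of the following graph:

- hubs $h_1,\dots,h_d$;
- for each $x\in Y$, a data vertex joined to $o$ with length $2$ and to each $h_i$ with length $1+x_i$;
- for each $y\in Q$, a set of $M|Y|$ candidate vertices, each joined to $o$ with length $1$ and to each $h_i$ with length $1+y_i$.

The bags $\{o,h_1,\dots,h_d,z\}$, for data and candidate vertices $z$, show that the treewidth is at most $d+1$. Let $X$ be the set of all $M|Y|$ data vertices.

Fix $k$ copies, and let $C$ consist of one candidate from each. In a selected copy whose candidate represents $y$, a data vertex $x$ is at distance $2+\phi(x,y)$ from $C$, and $h_i$ is at distance $1+y_i$. The distance of every other vertex outside $C$ does not depend on the choice of candidates. In particular, every data vertex is within distance $3$ of $C$, so
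$$\epsilon\operatorname{cost}(X,C)\le3\epsilon|X|\le3k\Gamma/13.\tag{6}$$

Suppose $(D,w)$ is an $\epsilon$-coreset with $|D|\le|X|/2$. Put $v_x=1-w(x)$, where $w=0$ outside $D$. At least a quarter of the entries of $v$ equal $\pm1$. Hence at least $M/8\ge k$ copies have $|Y|/8$ or more such entries. Select $k$ of these copies, and use only candidates outside $D$.

Then $\operatorname{cost}(X,C)-\operatorname{cost}(D,C)$ is a constant plus $k$ functions of the form in Definition 4.1, whose arguments can be chosen independently. Its range has length at least $k\Gamma$, so its absolute value is at least $k\Gamma/2$ for some $C$. This contradicts (6).

For encodings, take $2^{\Omega(|X|)}$ subsets of $X$ with pairwise symmetric differences of size at least $|X|/4$. Apply the same argument to the difference $v$ of two indicator vectors. For some $C$, the two costs differ by at least $k\Gamma/2>6k\Gamma/13$. By (6), the two subsets need different encodings. ∎

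For example, $Y=\{(0,0)\}$ and $Q=\{0,1\}^2$ give $\phi=y_1y_2$, which is a gadget of strength $1/2$. This yields
$$N(k,t,\epsilon)=\Omega(k/\epsilon)\tag{7}$$
for $t\ge3$, including for real weights and encodings. For $t\le2$, (7) follows from the lower bound for stars in [2].

### 4.1 Lower Bound Below the Threshold

The *normalized trace norm* of an $n\times n'$ matrix is the sum of its singular values divided by $\sqrt{nn'}$. We use the following form of the Bourgain–Tzafriri restricted invertibility theorem.

**Lemma 4.3 (Spielman and Srivastava [19]).** Suppose $u_1,\dots,u_n\in\mathbb R^j$ satisfy $\sum_iu_iu_i^{\top}=I$. Then there is a set $Y$ of $\lfloor j/4\rfloor$ indices such that
$$\Big\|\sum_{i\in Y}v_iu_i\Big\|^2\ge\frac j{4n}\|v\|^2\qquad\text{for all }v\in\mathbb R^Y.$$

**Lemma 4.4 (Spectral Lower Bound).** There is a constant $K$ with the following property. Suppose a min-plus matrix in dimension $d$ has $n$ points and normalized trace norm at least $\tau(1+\ln n)$. If $\tau\ge K(d+1)$ and $n\le\tau/(K\epsilon)$, then
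$$N(k,d+1,\epsilon)=\Omega(k\tau/\epsilon).$$

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the normalized singular values. By the bound on the harmonic sum, some $j$ satisfies $j\sigma_j\ge\tau$. Since $\sigma_j\le1$, we have $j\ge K(d+1)$.

Give the query list $Q$ the uniform probability measure, and regard $F_x=\phi(x,\cdot)$ as a vector in $L_2(Q)$. Let $W$ consist of the vectors that lie in the span of the top $j$ singular vectors and are orthogonal to all affine functions. Its dimension is $j'\ge j-d-1\ge j/2$.

Let $\Pi$ be the orthogonal projection onto $W$. On $W$, the operator
$$\Sigma=\frac1n\sum_x(\Pi F_x)(\Pi F_x)^{\top}$$
is at least $\sigma_j^2I$. Apply Lemma 4.3 to the vectors $n^{-1/2}\Sigma^{-1/2}\Pi F_x$. We obtain a list $Y$ of at least $j/10$ points with
$$\Big\|\Pi\sum_{x\in Y}v_xF_x\Big\|\ge\frac{\sigma_j\sqrt{j'}}2\,\|v\|\qquad\text{for all }v.$$

Let $E$ be as in Definition 4.1. The projection $\Pi$ annihilates affine functions, including constants. Hence
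$$\max_QE-\min_QE\ \ge\ \|\Pi E\|\ \ge\ \frac{\sigma_j\sqrt{j'}}2\sqrt{\frac{|Y|}8}\ \ge\ \frac\tau{30}.$$
Lemma 4.2 now applies with $K=6000$. ∎

*Lower bound in Theorem 1.1.* By (7), we may assume $t\ge3$. Put $d=t-1$ and $q=2^{\lfloor\mu\rfloor}$. Use the points $x\in\{1/q,\dots,1\}^d$. There are $n=q^d\le1/\epsilon$ of them. For each $y\in\{0,1/q,\dots,1-1/q\}^d$, list both $y$ and $y+\mathbf 1/q$ as queries. We have
$$\phi(x,y+\mathbf 1/q)-\phi(x,y)=\frac1q\Big(1-\prod_{i=1}^d\mathbf 1[x_i+y_i\ge1]\Big).\tag{8}$$

Up to reordering, the product in (8) is the $d$-th tensor power of the $q\times q$ triangular matrix of ones. That matrix has singular values (see [16])
$$\Big(2\sin\frac{(2i-1)\pi}{4q+2}\Big)^{-1}\ge\frac q{\pi i},\qquad i=1,\dots,q.$$
Its normalized trace norm is therefore at least $(\ln q)/\pi$.

The trace norm is multiplicative under tensor products. By (8) and the triangle inequality, our $n\times2n$ matrix has normalized trace norm at least
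$$\frac{((\ln q)/\pi)^d-1}{3q}.$$
Let $\tau$ be this number divided by $1+\ln n$. Since $q\le2^t$ and $\ln q=\Omega(\mu)$, we have $\tau\ge\mu^t2^{-O(t)}-1$.

If $\tau\ge Kt$, Lemma 4.4 gives the result. Otherwise $\mu^t\le2^{O(t)}$, and (7) gives the result. ∎

### 4.2 Lower Bound Above the Threshold

*Lower bound in Theorem 1.2.* If $c$ is bounded by a constant, the claim follows from (7) by choosing the constant in $O(1/\log2c)$ large enough. So assume that $c$ exceeds a large constant. Put
$$s=\lfloor t/2\rfloor,\qquad r=\Big\lceil\frac{4\lambda}{\log c}\Big\rceil,\qquad q=\lceil\sqrt c\,\rceil,\qquad m=\big\lfloor(1600\cdot6^r\epsilon)^{-2}\big\rfloor.$$
Then $d=s+rq\le t-1$ and $1\le m\le\epsilon^{-2}\le q^r$.

Split the $d$ coordinates into group $0$, of size $s$, and groups $1,\dots,r$, each of size $q$. Fix $Y'\subseteq[q]^r$ with $|Y'|=m$, and let $Y=[s]\times Y'$. An element of $Y$ selects one coordinate from each group. Represent it by the vector that is $0$ on the selected coordinates and $1$ elsewhere. Let $Q=\{0,1\}^d$. Then $\phi(x,y)$ is the product of the $r+1$ coordinates of $y$ selected by $x$.

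Let $v$ and $E$ be as in Definition 4.1. Thus $E=T+\ell$, where $T$ is the $(r+1)$-linear form with coefficients $v$.

Given sign vectors $z_0,\dots,z_r$, write each as the difference of its positive and negative parts. This expands $T(z_0,\dots,z_r)$ into $2^{r+1}$ values of $T$ on $Q$, half with each sign. The same signed sum annihilates $\ell$, because $r\ge1$. Therefore
$$|T(z_0,\dots,z_r)|\le2^r\big(\max_QE-\min_QE\big).\tag{9}$$

Write $T=\sum_{i\le s}z_{0,i}\,T_i(z_1,\dots,z_r)$, and choose $z_1,\dots,z_r$ uniformly at random. If $T_i$ has $n_i\le m$ coefficients equal to $\pm1$, then $\mathbb E\,T_i^2\ge n_i$. Bonami's inequality [18] gives $\mathbb E\,T_i^4\le9^r(\mathbb E\,T_i^2)^2$. By Hölder's inequality,
$$\mathbb E|T_i|\ge3^{-r}\sqrt{n_i}\ge3^{-r}n_i/\sqrt m.$$

We have $\sum_in_i\ge sm/8$. Choosing $z_{0,i}$ to be the sign of $T_i$, we find signs with $T\ge3^{-r}s\sqrt m/8$. By (9), the gadget has strength
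$$\Gamma=\frac{s\sqrt m}{8\cdot6^r}.$$
The choice of $m$ ensures that $|Y|=sm\le\Gamma/(200\epsilon)$. Lemma 4.2 gives
$$N(k,t,\epsilon)=\Omega\big(kt\,\epsilon^{-2}\,36^{-r}\big)=\Omega\big(kt\,\epsilon^{-2+O(1/\log2c)}\big).\qquad∎$$

### 4.3 The Communication Barrier

An Arthur–Merlin protocol of cost $s$ for a two-party Boolean function is a distribution over families of $2^s$ rectangles. Each $1$-input must be covered with probability at least $2/3$, and each $0$-input with probability at most $1/3$.

*Proof of Theorem 1.4.* Suppose inner product on $b\ge8$ bits has a protocol of cost $s$. We show that
$$2-\alpha(2^s)\le12/b.\tag{10}$$
Both assertions follow from (10), since $\alpha$ is nondecreasing.

Let $n=2^b$, and let $H$ be the matrix with entries $(-1)^{\langle x,y\rangle}$. By averaging, some family of $2^s$ rectangles is correct on at least $2/3$ of the inputs. Let $Z$ be the indicator matrix of the inputs that it does not cover. The entries of $H$ have a nonnegative sum, so $\langle Z,H\rangle\ge n^2/6$. Since $H$ has operator norm $\sqrt n$, the normalized trace norm of $Z$ is at least $2^{b/2-3}$.

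The matrix $Z$ is a min-plus matrix in dimension $2^s$. Indeed, set coordinate $i$ of a row or column to $0$ if it belongs to rectangle $i$, and to $1$ otherwise. Concatenating coordinates shows that $Z^{\otimes r}$ is a min-plus matrix in dimension $r2^s$.

For large $r$, apply Lemma 4.4 to $Z^{\otimes r}$ with
$$\tau=\frac{2^{r(b/2-3)}}{1+rb},\qquad\epsilon=\frac\tau{K2^{rb}}.$$
It gives $N(k,r2^s+1,\epsilon)=\Omega(2^{rb})$. Here $\lambda=r(b/2+3)+O(\log(rb))$ and $r2^s+1\le2^s\lambda$. Letting $r\to\infty$ yields $\alpha(2^s)\ge b/(b/2+3)$, which proves (10). ∎
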